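# On the Power and Limitations of Examples for User-Defined Concept Constructors

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite characterisation of a concept is a finite set of labelled examples that no inequivalent concept of the language fits. Earlier work asks which combinations of the standard description logic constructors admit finite characterisations. We let the user define the constructors, and study the extensions of EL by finitely many negation-free ALC macros. For Boolean connectives and quantifiers of any arity, we show that finite characterisations exist exactly when all macros lie in one of four explicit classes. They have polynomial size exactly when the macros add nothing to EL with ⊥. For unrestricted macros, existence is Π⁰₃-complete. Moreover, one fixed extension of EL admits finite characterisations whose size has no computable bound, so it cannot be learned with membership queries.

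## 1 Introduction

Whether a few examples can convey a concept depends on the other concepts that the listener might have in mind. Ten Cate, Koudijs and Ozaki [7] determined, for almost all fragments of ALCQI containing ∃ and ⊓, whether every concept has a *finite characterisation*. Their fragments are obtained by switching nine constructors on or off. Modellers, however, often use a constructor only inside a fixed pattern, and this can change the answer.

**Example.** Two common patterns are "some and only" and the `onlysome` macro of the Manchester syntax [11]:

> ∀⁺R.X := ∃R.⊤ ⊓ ∀R.X,
>
> ∇R.(X,Y) := ∃R.X ⊓ ∃R.Y ⊓ ∀R.(X ⊔ Y).

For instance, ∇hasTopping.(Tomato, Mozzarella) describes a margherita. This pattern uses both ∀ and ⊔, and EL with ∀ and ⊔ does not admit finite characterisations [6]. Nevertheless EL with ∇ admits them. It still does if we add either ∀ or ⊔. EL with the pattern ∀R.X ⊔ ∀R.Y admits them too, but loses them when ∇ is added.

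We therefore ask: *which definable constructors can be added to EL without losing finite characterisations, and can this be decided from their definitions?*

A *constructor* is a concept built with ∀, ∃, ⊓, ⊔, ⊤, ⊥ from placeholders X₁,…,X_k and one role placeholder. We write EL[**O**] for the extension of EL by a finite set **O** of constructors. A constructor is a *connective* if it has role depth 0. It is a *quantifier* if it has role depth 1 and every occurrence of a placeholder lies under ∃ or ∀. Connectives and quantifiers are called *flat*.

Our first result classifies the flat constructors. Its four classes are given in Definition 3.1.

**Theorem 1.1.** *Let **O** be a finite set of flat constructors.*

1. *If **O** is contained in one of the classes* Pos, Wit, Split, End, *then* EL[**O**] *admits finite characterisations, and they are computable.*
2. *Otherwise* EL[**O**] *does not admit finite characterisations.*

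All four classes are needed. The sets {∀⁺, ⊔, ⊥}, {∀, ∇}, {∀R.X ⊔ ∀R.Y} and {∀R.⊥} lie only in Pos, Wit, Split and End, respectively.

Our second result singles out EL with ⊥ among all these languages. It needs no complexity-theoretic assumption.

**Theorem 1.2.** *Let **O** be a finite set of flat constructors.*

1. *If every member of **O** is expressible with ∃, ⊓, ⊤, ⊥, then* EL[**O**] *admits polynomial-time computable characterisations.*
2. *Otherwise* EL[**O**] *does not admit characterisations of polynomial size.*

Without flatness, no effective classification exists. Characterisations may even exist and be impossible to find.

**Theorem 1.3.**

1. *Deciding, given a finite set **O** of constructors, whether* EL[**O**] *admits finite characterisations is Π⁰₃-complete.*
2. *There is a fixed **O** such that* EL[**O**] *admits finite characterisations, but no computable function of the concept bounds their size.*

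*Both statements hold for constructors with at most one argument, and also if only one role name is available.*

**Outline.** Section 2 fixes the framework. Section 3 treats flat constructors and Section 4 unrestricted ones. Section 5 discusses consequences. Proofs omitted from the main text are in the appendices.

**Related Work.** The closest results are those of [7] and of ten Cate and Koudijs [6]. Between EL and negation-free ALC, they give two maximal fragments with finite characterisations: EL with ⊔ and ⊥, and EL with ∀. Pos strictly extends the first, and both Wit and Split strictly extend the second. From these papers we take the use of height formulas as obstacles and of loops as extremal examples. Polynomial characterisations for EL are known from [4].

Bezhanishvili et al. [1] survey modal fragments generated by arbitrary formulas, a framework that goes back to Kuznetsov and Rață. Their results on teaching and learning concern fragments generated by Boolean functions and the standard modalities. Recent work also characterises ontologies [9] and LTL formulas [3] by examples. We know of no earlier classification for user-defined quantifiers, nor of a finitely generated concept language whose characterisations exist but are uncomputable.

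## 2 Basic Definitions and Framework

**Concept Languages.** We use the standard semantics of ALC. EL[**O**] is the least set that contains ⊤ and the concept names and is closed under ⊓, ∃R and f_R, for all f ∈ **O** and all role names R. Here f_R is f with R substituted for its role placeholder. In the size |C| of a concept, each constructor counts as one symbol.

We omit the role when it is R, writing ∃C, ∀C, f(C), and ∃ⁿC for n-fold nesting. We identify equivalent constructors and delete placeholders on which a constructor does not depend. A constructor equivalent to ⊤ or ⊥ counts as a connective, so quantifiers are not constant. The connectives X₁ ⊓ … ⊓ X_k with k ≥ 0 add nothing, and we assume that **O** contains none of them.

**Points.** A *point* is a finite pointed interpretation. Its *size* is the number of elements, and its *label* is the set of concept names true at it. Inequivalent ALC concepts differ at some point.

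The *height* of a point is the length of its longest outgoing R-path, possibly ∞. Height exactly n is expressed by H_n := ∃ⁿ⊤ ⊓ ∀ⁿ⁺¹⊥ and forces size greater than n.

We write x ∼_d y for bisimilarity up to depth d. Over a finite signature it has finitely many classes, and it preserves concepts of role depth at most d. We use the following points:

- ω has the full label and is its own only successor for every role.
- z has the empty label and no successors.
- t has the empty label and the successors z and t for every role.
- y⁺ has the full label and the point y as its only successor for every role.

**Profiles.** The *profile* of C₁,…,C_k at x is the set S ⊆ {0,1}ᵏ of their truth vectors at the R-successors of x. It determines the truth value q(S) of q(C₁,…,C_k), for any quantifier q. We call q *vacuous* if q(∅) = 1. The constant vectors are **0** and **1**.

Write S ≼ T if every member of S is below a member of T, and every member of T is above a member of S. This is the Egli–Milner order. Since quantifiers are negation-free, S ≼ T implies q(S) ≤ q(T). In particular, q({**0**}) = 0 if q is vacuous, and q({**1**}) = 1 if it is not.

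**Finite Characterisations.** We follow [7]. Fix a finite signature Σ. A *finite characterisation* of C is a finite set of points, each marked positive or negative according to C, such that every concept of the language over Σ that agrees with the marks is equivalent to C. A language *admits* finite characterisations if every concept has one, for every finite Σ. Polynomial bounds refer to |C| + |Σ|.

**Lemma 2.1** (cf. [7])**.** *Let all concepts range over* EL[**O**] *and Σ.*

- (a) *If C holds throughout a finite set E of points, and only finitely many concepts up to equivalence do so, then C has a finite characterisation.*
- (b) *Suppose that for all n ≥ 1, D_n ≢ C and D_n agrees with C on all points of size at most n. Then C has no finite characterisation. We say that the D_n* approach *C.*
- (c) *If C ⋢ D, then every finite characterisation of C has a positive example that falsifies D.*

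*Proof.* For (a), add to E one distinguishing point for each remaining rival. Part (b) is immediate. If (c) failed, C ⊓ D would fit the examples. ∎

## 3 Finite Characterisations with Flat Constructors

### 3.1 Four Classes That Admit Finite Characterisations

For S ⊆ {0,1}ᵏ, let Ŝ be the set of vectors v such that, whenever v_i = v_j = 1, some s ∈ S has s_i = s_j = 1. The case i = j is included. Note that **0** ∈ Ŝ.

**Definition 3.1.**

- **Pos** consists of all connectives and all non-vacuous quantifiers.
- **Wit** consists of the quantifiers ∀(X₁ ⊓ … ⊓ X_k) with k ≥ 1, and the non-vacuous quantifiers that imply ∃X_i for each of their placeholders X_i.
- **Split** consists of the quantifiers that are conjunctions of

  > α_J := ⊔_{i∈J} ∀X_i (J ≠ ∅) and β_J := ∃(⊓_{i∈J} X_i) ⊔ ⊔_{i∈J} ∀⁺X_i.

  In particular β_∅ ≡ ∃⊤ and β_{\{i\}} ≡ ∃X_i.
- **End** consists of ⊥, ∀⊥, and the non-vacuous quantifiers q such that
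  - (E1) for some vector a, we have q({s}) = 1 iff s ≥ a;
  - (E2) q(S) = 1 implies q(Ŝ) = 1.

Membership in each class is a finite check on truth tables, and ∃ belongs to all four.

**Theorem 3.2.** *If **O** is contained in one of the four classes, then* EL[**O**] *admits computable finite characterisations.*

For Wit, two positive examples bound the depth of every rival, as in [7, Thm. 3.3]. In the other classes a concept can have consequences of unbounded depth. There we show that a point separating C from a rival can be made standard below the depth of C.

### 3.2 Negative Results

A set of flat constructors not contained in Pos has a vacuous quantifier. This leaves two possibilities.

**Lemma 3.3.** *Suppose* EL[**O**] *admits finite characterisations and q ∈ **O** is a vacuous quantifier. Then q({a}) = 0 implies q({a,**1**}) = 0 for every vector a. Moreover, either q ≡ ∀⊥ or q(X,…,X) ≡ ∀X.*

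**Theorem 3.4.** *Let **O** be flat. If* EL[**O**] *admits finite characterisations and defines ∀, then **O** ⊆* Wit *or **O** ⊆* Split.

**Theorem 3.5.** *Let **O** be flat, with ∀⊥ as its only vacuous quantifier. If* EL[**O**] *admits finite characterisations, then **O** ⊆* End.

Theorem 3.4 combines two effects. A quantifier outside Wit lets a fixed concept imply arbitrarily deep concepts. A quantifier outside Split can force two deep concepts to fail at the same point, which we arrange to be impossible in small examples.

We turn to size. Call a language *convex* if C ⊑ D₁ ⊔ … ⊔ D_k, with k ≥ 1 and C and all D_i in the language, implies C ⊑ D_i for some i. The next lemma generalises the argument of [7, Thm. 3.14].

**Lemma 3.6.** *If* EL[**O**] *admits characterisations of polynomial size, it is convex.*

**Lemma 3.7.** *If* EL[**O**] *is convex, then every quantifier in **O** is expressible with ∃, ⊓, ⊤, or becomes ∀⁺ when all its arguments but one are set to ⊤.*

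**Lemma 3.8.** EL[{∀⁺}] *has concepts of size O(n²) all of whose finite characterisations contain an example of size at least 2ⁿ.*

## 4 Finite Characterisations with Nested Constructors

We build constructors that check a computation spelled out by the way they are nested. A correct computation adds some very large models to an otherwise fixed concept. The main difficulty is to keep every unintended combination of constructors characterisable.

### 4.1 Constructors That Check Computations

A *machine* is a finite set of string rewriting rules u → v, together with a start word ι, a final word φ ≠ ι, and a distinguished rule #. Some symbols are *states*. Each of ι, φ and each side of a rule contains exactly one state. A *run* is a sequence of rule applications from ι to φ. Its *weight* is the number of uses of #. Nondeterministic Turing machines that erase their tape before accepting can be written in this form.

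Let † be a new symbol. Let Δ consist of † and the symbols of the machine. Let Γ consist of †, the non-state symbols and the rules. Define non-erasing morphisms g, h: Γ\* → Δ\* that send a rule u → v to u and to v, respectively, and fix all other letters. A *solution* is a word w with

> g(w) φ † = ι † h(w).

The *weight* of a word is its number of letters #. This is the usual encoding of computations in Post's correspondence problem [12].

**Lemma 4.1.** *Solutions correspond bijectively to runs. The correspondence preserves weight, and a solution is at least as long as its run. Every solution contains †.*

We mark points by short side paths, a familiar device for avoiding proposition letters [2, 10]. The *colours* are the members of Δ and four new symbols ∗, $, tick, top. Number them 2,…,N and put

> K_j := ∃H₁ ⊓ ∃H_j ⊓ ⊓_{2≤i≤N, i≠j} ¬∃H_i.

Negation is harmless here and below, since it is applied only to concepts without names or placeholders and can be eliminated. The K_j are pairwise disjoint. A point with at most one successor of finite positive height has no colour. A point whose successors all have infinite height acquires colour j if we add two successors that start bare paths of lengths 1 and j.

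Every point is of exactly one of six *kinds*:

- Dead := ∀⊥;
- Plain, meaning neither dead nor coloured;
- Tick := K_tick and Top := K_top;
- M₁ := K_∗ and M₂ := ⊔_{b∈Δ∪{$}} K_b.

Let M := M₁ ⊔ M₂. For words over Δ ∪ {∗}, define

> [ε]X := X, [bv]X := K_b ⊓ ∃M ⊓ ∀(¬M ⊔ [v]X).

Let ℓ and r be the morphisms with ℓ(b) = ∗b and r(b) = b∗, so that ∗r(v) = ℓ(v)∗. Put Word(v) := [ℓ(v)∗]K_$.

The set **O**_𝔐 for a machine 𝔐 consists of unary constructors s_a for a ∈ Γ, a constant c, and a unary constructor o. Each is the disjunction, over the six kinds, of the kind conjoined with the entry below.

| Kind | s_a(X) | c | o(X) |
|---|---|---|---|
| Dead | X | ⊤ | ⊥ |
| Plain | ∃(∃⊤ ⊓ X) | ∃∃⊤ | ∃∃⊤ ⊓ ∀(¬Tick ⊔ X) ⊓ (∀(¬Dead ⊔ X) ⊔ ∀(Dead ⊔ X)) |
| Tick | ∃(Tick ⊓ X) if a = #, else X | ⊤ | ⊤ |
| Top | X | ⊥ | ⊥ |
| M₁ | [ℓ(g(a))] (M₁ ⊓ X) | Word(φ†) | ∃(Top ⊓ X) ⊔ (∃Top ⊓ X ⊓ [∗r(ι†)] (M₂ ⊓ X)) |
| M₂ | [r(h(a))] (M₂ ⊓ X) | K_$ | ⊥ |

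For w = a₁…a_n, write s_w(X) for s_{a₁}(…s_{a_n}(X)…). A concept is *R-pure* if it is built from ⊤ and c by ⊓ and the s_a, all with the role R. Its *branches* are the concepts s_w(⊤) and s_w(c) obtained by keeping one side of each ⊓. Its *weight* is the largest weight of such a word w. Finally, put N₀ := ⊤, N_{i+1} := ∃(Tick ⊓ N_i), and

> B_i := Tick ⊔ (Plain ⊓ ∃∃⊤ ⊓ ∀(¬Tick ⊔ N_i)).

**Lemma 4.2.**

1. *Let w have weight i. If w is not a solution, then o(s_w(c)) ≡ B_i. If it is, then o(s_w(c)) ≡ B_i ⊔ (∃Top ⊓ Word(g(w)φ†)).*
2. *If there are finitely many solutions of weight at most i, then the concepts o(X), for R-pure X of weight at most i, fall into finitely many equivalence classes.*

**Theorem 4.3.** *If 𝔐 has finitely many runs of each weight, then* EL[**O**_𝔐] *admits finite characterisations.*

### 4.2 Negative Results

The word #ⁱ is not a solution, so Lemma 4.2 expresses B_i in EL[**O**_𝔐].

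**Theorem 4.4.** *If 𝔐 has a run of weight i and length n, then every finite characterisation of B_i contains an example of size greater than n.*

## 5 Summary and Discussion

For flat constructors, the existence of finite characterisations and of polynomial ones can be read off the truth tables. For unrestricted constructors, existence is as hard as the form of its definition allows.

**Repercussions for Exact Learnability.** As observed in [7], a membership query learner yields computable characterisations, and computable characterisations yield a learner. Theorem 1.1 therefore also classifies the flat extensions of EL that are learnable with membership queries. By Theorem 1.2, no flat extension that goes beyond EL with ⊥ is so learnable in polynomial time. By Theorem 1.3, the existence of finite characterisations does not suffice for learnability in general, even with unlimited time.

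**Open questions.** Theorems 1.1 and 1.2 do not cover constructors with negated placeholders, counting or inverse roles. We also do not know the least role depth at which the existence problem becomes undecidable.

## References

1. N. Bezhanishvili, B. ten Cate, A. Ganguly, A. Meier. Modal fragments. arXiv:2603.05055, 2026.
2. A. Chagrov, M. Rybakov. How many variables does one need to prove PSPACE-hardness of modal logics? *Advances in Modal Logic* 4, 2003.
3. B. ten Cate, D. Fisman, R. Ohayon, P. Sestic. Characterizing LTL formulas by examples. arXiv:2604.22097, 2026.
4. B. ten Cate, V. Dalmau. Conjunctive queries: unique characterizations and exact learnability. *ACM TODS*, 2022.
5. B. ten Cate, M. Funk, J. C. Jung, C. Lutz. SAT-based PAC learning of description logic concepts. *IJCAI*, 2023.
6. B. ten Cate, R. Koudijs. Characterising modal formulas with examples. *ACM TOCL*, 2024.
7. B. ten Cate, R. Koudijs, A. Ozaki. On the power and limitations of examples for description logic concepts. *IJCAI*, 2024. arXiv:2412.17345.
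8. F. Donini, M. Lenzerini, D. Nardi, B. Hollunder, W. Nutt, A. Marchetti Spaccamela. The complexity of existential quantification in concept languages. *Artificial Intelligence* 53, 1992.
9. M. Funk, S. Hosemann, C. Lutz. Finite characterizability of EL and ELI ontologies. arXiv:2612.17234, 2026.
10. J. Halpern. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artificial Intelligence* 75, 1995.
11. M. Horridge et al. The Manchester OWL syntax. *OWLED*, 2006.
12. E. Post. A variant of a recursively unsolvable problem. *Bull. AMS* 52, 1946.
13. R. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

## A Proofs of Section 3

### Proof of Theorem 3.2

Fix Σ. We begin with an observation for Wit and Split, which extends the characterisation of ⊤ in [7]:

> (∘) A concept true at z and t is valid.

Since the concept holds at z, it is a conjunction of concepts α_J(C₁,…,C_k). Since such a conjunct holds at t, one of its arguments holds at both z and t. That argument is valid by induction, and hence so is the conjunct.

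**The class Wit.** Every concept holds at ω. Let z_j and t_j result from applying (·)⁺ to z and t, j times. A concept C of depth d holds at z_{d+1} and t_{d+1}, since both are ∼_d ω.

A quantifier in Wit that holds at y⁺ has all its arguments true at y. By (∘) and induction, a concept true at z_j and t_j is thus equivalent to one of depth at most j. So z_{d+1}, t_{d+1} and one point from each ∼_{d+1}-class characterise C.

**The other classes.** For each d we compute finite sets of points with the following properties.

- (↑) For every point x, the set contains some x′ ∼_d x that satisfies all concepts true at x.
- (↓) For every point x and concept D false at x, the set contains some x′ ∼_d x that falsifies D.

Their union characterises every C of depth d, because a concept that differs from C at x also differs from C at the appropriate x′.

For a finite set F of points, let Next(F) be the finite set of points with any label and, for each role, any subset of F as successors.

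*Property (↑).* If F works for d, then Next(F) works for d+1. Indeed, replacing every successor y of x by y′ raises all profiles in the order ≼, and all constructors are monotone. It remains to treat d = 0.

In Pos and Split, induction shows that every satisfiable concept holds at ω. Obtain x′ by replacing every successor of x by ω.

For End, let Ω consist of one point ω_I for each set I of roles. It has the full label. Its R-successors are all of Ω if R ∈ I, and it has none otherwise. On Ω, the truth of q_R(C₁,…,C_k) depends only on whether R ∈ I. Hence for every concept D, the set {I : ω_I satisfies D} is empty or a subcube. Recall that pairwise intersecting subcubes have a common member.

Let I(x) be the set of roles for which x has a successor. We show by induction that every concept true at x is true at ω_{I(x)}. The only nontrivial case is a non-vacuous q(C₁,…,C_k), true at x with profile S. Let v ∈ Ŝ. By induction, the subcubes of the C_i with v_i = 1 are nonempty and intersect pairwise. So some member of Ω has a vector above v. As **0** ∈ Ŝ, we get Ŝ ≼ T, where T is the set of vectors on Ω. By (E2), q(T) = 1.

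The same argument shows that we may take for x′ a point with the label of x and the successors of ω_{I(x)}.

*Property (↓) for Pos.* For d = 0, keep the label of x and delete its successors. All quantifiers become false, so every concept false at x stays false. The induction step is as for (↑), with profiles lowered.

*Property (↓) for Split.* We may assume that our sets meet every ∼_d-class. Choose a conjunct of D that is false at x. It is a name, an α_J or a β_J.

For d = 0, keep the label of x. For a name or a β_J, use no successors. For an α_J, use the successors z and t. None of its arguments is valid, so this works by (∘).

For d+1, let F work for d. If the conjunct is a name, take any x′ ∼_{d+1} x. Otherwise let it have role R and arguments C_i for i ∈ J. Replace each R-successor y by points y_i ∈ F, one for each C_i false at y, such that y_i ∼_d y and y_i falsifies C_i. If no C_i is false at y, and for successors along other roles, use any ∼_d-equivalent point of F.

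Now α_J is false iff every C_i fails at some successor. Also, β_J is false iff there are no successors, or α_J is false and every successor falsifies some C_i. The replacement preserves these conditions.

*Property (↓) for End.* We prove it for any fixed number n of concepts that are simultaneously false at x, with a set F_{d,n}.

First let q and a be as in (E1). If a profile T contains a vector above a, then Ŝ ≼ T for S = {a}. So (E2) gives

> ∃(⊓_{a_i=1} X_i) ⊑ q. (1)

For d = 0, we find by induction on n a tree x′ of depth at most n, with the label of x at the root and at most one successor per role at each node. Choose a false conjunct in each of the n concepts, and consider a role R.

- If ∀R.⊥ was not chosen, give x′ no R-successor. This falsifies all chosen quantifiers with role R.
- Otherwise x has an R-successor y, and at most n−1 other conjuncts q_R(C₁,…,C_k) were chosen. By (1), for each of them the concept ⊓_{a_i=1} C_i fails at y. By induction these concepts all fail at a tree y′ of depth at most n−1. Make y′ the only R-successor of x′ and apply (E1).

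For the step, let m ≥ 1 bound the arities in **O** and take F_{d+1,n} := Next(F_{d,mn}). The chosen conjuncts have at most mn arguments in total. Replace each successor by a ∼_d-equivalent point that preserves the falsity of these arguments. This lowers the relevant profiles. ∎

### A substitution

For vectors a and b, the *(a,b)-substitution* puts ⊤ where both are 1, X where only a is 1, Y where only b is 1, and X ⊓ Y elsewhere. The values 10, 01, 11, 00 of (X,Y) then give the vectors a, b, **1**, a∧b.

A connective other than ⊥ and the conjunctions is true on some a and b but false on a∧b. Hence it defines ⊔.

### Proof of Lemma 3.3

Suppose q({a}) = 0 and q({a,**1**}) = 1. Put ⊤ where a is 1 and X elsewhere. This defines f(X) ≡ ∀⊥ ⊔ ∃X. The concept fⁿ(∃⊤) is false exactly where all maximal paths have length n. So these concepts approach ⊤, a contradiction.

Taking a = **0** gives q({**0**}) = q({**0**,**1**}) = 0. If q({**1**}) = 1, then q(X,…,X) ≡ ∀X. Otherwise q is false on all nonempty profiles, so q ≡ ∀⊥. ∎

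### Proof of Theorem 3.4

Take a second role R′ and a name B, and put U_n := (∃R′)ⁿ⁺¹⊤ and V_n := (∀R′)ⁿB. Both fail at the start of an unlabelled R′-path of length n. Any point at which both fail has R′-height exactly n.

As in [6], the H_n approach ⊥ and the concepts U_n ⊔ V_n approach ⊤. So neither ⊥ nor ⊔ is definable. Thus **O** consists of quantifiers, does not contain ∀⊥, and all its members are true on {**1**}. Suppose that p ∈ **O** ∖ Wit and q ∈ **O** ∖ Split.

**Step 1: a switch from p.** We claim that p({s}) = 1 for some s ≠ **1**. Suppose not.

- If p is not vacuous, it implies each ∃X_j. Indeed, a nonempty profile on which X_j is always false lies ≼-below {s}, where s has its only 0 at position j.
- If p is vacuous, Lemma 3.3 gives p({s,**1**}) = 0 for all s ≠ **1**. Every profile containing s lies below {s,**1**}, so p ≡ ∀(⊓_i X_i).

Both cases contradict p ∉ Wit.

Choose such an s and a position j with s_j = 0. Let e(Y) be p with Y at position j and distinct fresh names elsewhere. Let P be ∀⁺ applied to the conjunction of these names. Then:

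- (i) P ⊑ e(Y) for every Y.
- (ii) e(⊤) ⊓ ∀Y ⊑ e(Y).
- (iii) For some m ≥ 1, some labelling of m successors by the names makes e(⊤) true and e(⊥) false.

Item (iii) holds because p is monotone and depends on its j-th argument.

**Step 2: a profile from q.** Call a profile *thin* if each of its vectors has at most one 0. We claim that there is an S such that

> q(S) = 0, and q(T) = 1 for every thin T ≽ S. (2)

Suppose not. Then q(S) = 0 iff S ≼ T for some thin T with q(T) = 0. Let such a T be nonempty, and let J be the set of positions of its zeros. Then J ≠ ∅. For nonempty S, the condition S ≼ T says that α_J is false if **1** ∈ T, and that β_J is false if **1** ∉ T. So if q is not vacuous, it is the conjunction of ∃⊤ with these α_J and β_J.

If q is vacuous and q(S) = 0, let a be the meet of S. Then q({a}) = 0, so q({a,**1**}) = 0 by Lemma 3.3. A thin false profile T ≽ {a,**1**} contains **1** and also satisfies S ≼ T. Hence q is a conjunction of α_J's. Both cases contradict q ∉ Split.

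Fix S as in (2). Let k be the arity of q, and let Z be the set of positions at which some member of S is 0.

**Step 3: concepts that rarely fail together.** Take copies e_i and e′_i of e, for 1 ≤ i ≤ k, with disjoint names. Let P_i and P′_i be the corresponding copies of P. Define

> Y_i := e_i(∃U_n), Y′_i := ∃e′_i(V_n),
>
> W_i := ∃(Y_i ⊓ Y′_i) for i ∈ Z, W_i := ⊤ for i ∉ Z,
>
> Q_ij := ∃(P_i ⊓ ∃P′_j),
>
> G := ∀(⊓_i (e_i(⊤) ⊓ ∀e′_i(⊤))) ⊓ ⊓_{i≠j} Q_ij.

The concepts Q_ij and G do not depend on n. By (i), Q_ii ⊑ W_i.

*Claim 1. A point that satisfies G and falsifies W_i and W_j, with i ≠ j, has size greater than n.*

A witness y of Q_ij satisfies Y_i and Y′_j by (i). It must therefore falsify Y′_i and Y_j. By (ii), y has a successor y′ that falsifies ∃U_n. Since y falsifies Y′_i, the point y′ falsifies e′_i(V_n). By (ii) again, y′ has a successor that falsifies V_n. This successor also falsifies U_n, which proves the claim.

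*Claim 2. For each s ∈ S, some point satisfies G and all Q_ii with s_i = 1, and gives W₁,…,W_k the vector s.*

For each pair (i,j), let y_ij be a complete m-ary R-tree of depth 2 whose leaves start R′-paths of length n. Make B false everywhere. Make the names of e_i true throughout level 1, and those of e′_j true throughout level 2. Use the labelling (iii) on level 1 for every other e_l, and on each group of sibling leaves for every other e′_l.

Then y_ij satisfies P_i ⊓ ∃P′_j and all e_l(⊤) ⊓ ∀e′_l(⊤). It satisfies Y_l only for l = i, and Y′_l only for l = j. Take the point whose successors are the y_ij with i ≠ j and the y_ii with s_i = 1. This proves the claim.

**Step 4: the contradiction.** Let

> C := ∀G ⊓ ⊓_{s∈S} ∃(⊓_{s_i=1} Q_ii), D_n := C ⊓ q(W₁,…,W_k).

A point whose successors are those of Claim 2 satisfies C and has profile S. So D_n ≢ C.

Now take a model of C of size at most n, and let T be its profile of W₁,…,W_k. By Claim 1, T is thin. Its zeros lie in Z, so each of its members is above a member of S. Since Q_ii ⊑ W_i, each member of S is below a member of T. By (2), q(T) = 1. Hence the D_n approach C, a contradiction. ∎

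### Proof of Theorem 3.5

Note that ⊥ ≡ ∀⊥ ⊓ ∃⊤ is definable. Let q ∈ **O** be a non-vacuous quantifier.

*Condition (E2).* Suppose q(S) = 1 and q(Ŝ) = 0. We define conjunctions L₁,…,L_k. For each i < j such that no s ∈ S has s_i = s_j = 1, take a fresh role R_ij, put ∃R_ij.⊤ into L_i, and put ∀R_ij.⊥ into L_j. If no s ∈ S has s_i = 1, put ⊥ into L_i. The vector of L₁,…,L_k at any point lies in Ŝ. For each s ∈ S, we can make it at least s by adjusting only the fresh roles.

Let f(Y) := q(L₁ ⊓ Y,…,L_k ⊓ Y). If some successor falsifies Y, the profile T satisfies **0** ∈ T ⊆ Ŝ. Then T ≼ Ŝ, so f(Y) is false. Hence f(Y) ⊑ ∀⁺Y, and fⁿ(∀⊥) implies H_n.

By induction fⁿ(∀⊥) is satisfiable: for each s ∈ S, use one successor that satisfies fⁿ⁻¹(∀⊥) and has a vector above s. So these concepts approach ⊥, a contradiction.

*Connectives.* Suppose ∃X ⊔ ∃Y were definable. Put D₁ := ∃∃⊤ and D_{n+1} := ∃∀⊥ ⊔ ∃D_n. Then D_n differs from ∃⊤ exactly where all maximal paths have length n, so the D_n approach ∃⊤. Hence neither ∃X ⊔ ∃Y nor ⊔ is definable. The only possible connective in **O** is therefore ⊥.

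*Condition (E1).* The set of s with q({s}) = 1 is nonempty and upward closed. Suppose it contains a and b but not a∧b. By (E2), the inclusion (1) holds for both a and b. The (a,b)-substitution then turns q into ∃X ⊔ ∃Y, which is impossible. So the set has a least element. ∎

### Proof of Lemma 3.6

Let C, D₁,…,D_k violate convexity. We may assume that all D_l are satisfiable, and then k ≥ 2. With fresh roles R₀,…,R_n and σ ∈ {1,…,k}ⁿ, put

> C_n := ⊓_{1≤i≤n} ∃R₀.(∃R_i.C ⊓ ⊓_{1≤j≤n, j≠i} ⊓_l ∃R_j.D_l),
>
> D_σ := ∃R₀.⊓_{1≤i≤n} ∃R_i.D_{σ(i)}.

We have C_n ⋢ D_σ: give the i-th witness a single R_i-successor, which satisfies C but not D_{σ(i)}.

In any model of C_n, the i-th witness satisfies ∃R_i.D_{l_i} for some l_i. Then D_σ holds whenever σ(i) = l_i for some i. One model therefore falsifies at most (k−1)ⁿ of the D_σ. By Lemma 2.1(c), at least (k/(k−1))ⁿ examples are needed, while |C_n| = O(n²). ∎

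### Proof of Lemma 3.7

If q were vacuous, ⊤ ⊑ ∃⊤ ⊔ q(A,…,A) would violate convexity. So q is not vacuous, and C := q(A₁,…,A_k) ⊓ ∃B is satisfiable.

Consider the finitely many concepts ∃L, where L is a conjunction of these names. By convexity, some model x of C satisfies only those implied by C. Let S be the profile of A₁,…,A_k at x, and let a ∈ S be the vector of a successor satisfying B.

Suppose q(T) = 1 and v ∈ T. Take a point with one successor for each member of T, with B true only at the successor for v. It satisfies C, and hence every ∃L true at x. So v ≥ a, and each member of S is below a member of T.

Conversely, if all members of T are above a and each member of S is below one of them, then S ≼ T. Therefore

> q ≡ ∀(⊓_{a_i=1} X_i) ⊓ ⊓_{s∈S} ∃(⊓_{s_i=1} X_i).

If a = **0**, the first conjunct is trivial. If a_j = 1, setting all other arguments to ⊤ gives ∀⁺X_j. ∎

### Proof of Lemma 3.8

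We use the familiar way of forcing a binary tree with ∃ and ∀ (cf. [8]). Take names A_{i,b} for 1 ≤ i ≤ n and b ∈ {0,1}. Let G_{i,b} be ∃ applied to the conjunction of all these names except A_{i,b}. Put

> C := ⊓_{i,b} (∀⁺)ⁱ⁻¹ ∃ (∀⁺)ⁿ⁻ⁱ G_{i,b},
>
> L := ⊓_{v∈{0,1}ⁿ} ∃(⊓_i A_{i,v_i}).

Take the complete binary tree of depth n, and give each leaf v exactly the n successors described by the G_{i,v_i}. The root satisfies C, and leaf v falsifies the v-th conjunct of L. So C ⋢ ∃ⁿL. By Lemma 2.1(c), some positive example falsifies ∃ⁿL.

In that example, for every v there is an element reached in n steps that satisfies all G_{i,v_i}. Since G_{i,0} ⊓ G_{i,1} ⊑ L, these 2ⁿ elements are distinct. ∎

## B Proofs of Section 4

### Proof of Lemma 4.1

Write w = w₁†…†w_m†w_{m+1}, where no w_j contains †. Compare the two sides of the equation between consecutive occurrences of †. Since ι ≠ φ and h is non-erasing, w is a solution iff m ≥ 1, w_{m+1} is empty, and

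> g(w₁) = ι, h(w_j) = g(w_{j+1}) for j < m, h(w_m) = φ.

By induction each g(w_j) contains exactly one state, so w_j contains exactly one rule. Thus w_j records one application of that rule, leading from g(w_j) to h(w_j). ∎

### Proof of Lemma 4.2

The operators [v] commute with ⊓. Following M-successors and using the disjointness of colours gives:

> If [v]K_$ ⊓ [v′]⊤ is satisfiable, then v′ is a prefix of v. (3)

In particular, the concepts [v]K_$ are pairwise disjoint.

Let X be R-pure of weight i. The first, third and fourth rows of the table show:

- X holds at every Dead point.
- X agrees with N_i at every Tick point. Here we use N_{j+1} ⊑ N_j.
- X holds at a Top point iff c does not occur in X.

If c does not occur in X, it follows that o(X) ≡ B_i ⊔ (M₁ ⊓ ∃Top). If c occurs, then

> o(X) ≡ B_i ⊔ (∃Top ⊓ G(X)), where G(X) := M₁ ⊓ X ⊓ [∗r(ι†)] (M₂ ⊓ X).

Since g and h are non-erasing, the last two rows give

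> M₁ ⊓ s_w(Y) ≡ [ℓ(g(w))] (M₁ ⊓ Y),
>
> M₂ ⊓ s_w(Y) ≡ [r(h(w))] (M₂ ⊓ Y).

Hence G(X) is the conjunction of G(X′) over the branches X′ of X. Moreover,

> G(s_w(c)) ≡ Word(g(w)φ†) ⊓ Word(ι†h(w)).

By (3), this is unsatisfiable unless w is a solution. This proves part 1.

For part 2, suppose that X has a branch s_w(c) and that G(X) is satisfiable. Then w is a solution of weight at most i. For any branch with word w′, the concept G(X) implies [ℓ(g(w′))]⊤. By (3), |w′| ≤ |g(w)φ†|. So only finitely many sets of branches are possible. ∎

### Proof of Theorem 4.3

Fix Σ. If it has no role name, there are only finitely many concepts up to equivalence, so assume that it has one. A point now has a kind for each role. We use the following points.

- z_R has the empty label, no R-successor, and z as its only successor for every other role.
- τ₀ := ω. The point τ_{d+1} is (τ_d)⁺ with side paths added that give it colour tick for every role.

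Each τ_d has infinite height, and N_i holds at τ_{d+1} iff i ≤ d.

Let E₀ := {z, z⁺}. For y ∈ E_d and a role R, let y^R be y⁺ with the additional R-successors z, z_R and τ_{d+1}. Let E_{d+1} consist of all these points y⁺ and y^R. They are Plain for every role, because only y can be a successor of finite positive height.

By Lemma 2.1(a), the following two claims prove the theorem.

*Claim 1. If ∃ and the constructors are nested at most n deep in a concept, then it holds throughout E_d ∪ {τ_d} for all d > n.*

We use induction on the concept. Names hold because these points have full labels, and ⊤ and ⊓ are immediate. In the remaining cases d ≥ 2, and the argument X, if there is one, holds throughout E_{d−1} and at τ_{d−1} and τ_d.

At τ_d, the successor τ_{d−1} is a Tick point satisfying X. So ∃X and all entries of the Tick row hold. A point of E_d has a successor that is not dead. Every such successor lies in E_{d−1} ∪ {τ_d}, and so satisfies X. Hence ∃X and all entries of the Plain row hold.

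*Claim 2. For each d, only finitely many concepts up to equivalence hold throughout E_d.*

It suffices to count the possible top-level conjuncts. For d = 0 there are none except ⊤. Names and existential restrictions fail at z. All new constructors fail at z⁺, because every Plain entry implies ∃∃⊤.

Consider E_{d+1}. There are finitely many names and constants. If ∃X or s_a(X) holds at all the points y⁺, then X holds throughout E_d, which leaves finitely many possibilities by induction. The same bound covers o(X) when X holds throughout E_d.

There remains a conjunct o(X), with role R say, where X fails at some y ∈ E_d. Since o(X) holds at y⁺, the point y is not dead. So ∀(Dead ⊔ X) fails at y^R. As o(X) holds there, X holds at z, z_R and τ_{d+1}.

A concept true at both z and z_R is R-pure. Indeed, names, existential restrictions and o fail at z. Constructors with a role other than R fail at z_R. Finally, s_a(X′) with role R agrees with X′ at both points, so induction applies to X′.

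Thus X is R-pure. Since it holds at τ_{d+1}, its weight is at most d. Lemmas 4.1 and 4.2(2) leave finitely many possibilities for o(X). ∎

### Proof of Theorem 4.4

Let w be the solution corresponding to the run, and let v := ℓ(g(w)φ†)∗. Then |v| > n. By Lemma 4.2, o(s_w(c)) ≡ B_i ⊔ (∃Top ⊓ [v]K_$). The two disjuncts are disjoint, since they hold at points of different kinds.

The second disjunct is satisfiable. Take a path of length |v| with a loop at its end, and give its first point a further successor with a loop. All these points have infinite height. Using side paths, colour the path by v$ and the further successor by top.

In any model of [v]K_$, following M-successors visits a model of [v′]K_$ for every suffix v′ of v. By (3), these elements are distinct. So o(s_w(c)) differs from B_i, but only on points of size greater than n. ∎

## C Proofs of Main Theorems

### Proof of Theorem 1.1

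Part 1 is Theorem 3.2. For part 2, suppose that EL[**O**] admits finite characterisations and **O** ⊈ Pos. Then **O** contains a vacuous quantifier. If ∀ is definable, apply Theorem 3.4. Otherwise Lemma 3.3 shows that ∀⊥ is the only vacuous quantifier in **O**, and Theorem 3.5 applies. ∎

### Proof of Theorem 1.2

Part 1 is essentially known [4, 5]. We recall the construction, because macros may duplicate their arguments. Expand C with shared subconcepts into a directed acyclic graph of linear size. If C is unsatisfiable, the negative example ω characterises it. Otherwise the graph gives the usual canonical model of C. This positive example forces C ⊑ D for every fitting D.

For each subconcept K that is a name or an existential restriction, define a point x_K as follows.

- If K is a name, x_K has every other name, and ω as its successor for every role.
- If K = ∃R.C′, then x_K has the full label, the R-successors x_{K′} for the conjuncts K′ of C′, and the successor ω for every other role. Here ⊤ is the empty conjunction.

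By induction, an EL concept D fails at x_K iff D ⊑ K. The negative examples x_K, for the top-level conjuncts K of C, therefore force D ⊑ C. With sharing, all examples are computed in polynomial time.

For part 2, suppose that characterisations of polynomial size exist. By Lemma 3.6 the language is convex. So ⊔ is not definable, and ⊥ is the only possible connective in **O**. If a quantifier in **O** were not expressible with ∃, ⊓, ⊤, then Lemma 3.7 would translate EL[{∀⁺}] into EL[**O**] with a linear increase in size. This contradicts Lemma 3.8. ∎

### Proof of Theorem 1.3

The definition has the form "for all Σ and C there is a finite set of examples such that for all D, …", followed by a decidable condition. So the problem is in Π⁰₃.

By Theorems 4.3 and 4.4, EL[**O**_𝔐] admits finite characterisations iff 𝔐 has finitely many runs of each weight. This also holds with a single role name, since Theorem 4.4 uses only one.

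Finiteness of computably enumerable sets is Σ⁰₂-complete [13]. So for any Π⁰₃ set Z there are uniformly computably enumerable sets V_{e,i} such that e ∈ Z iff V_{e,i} is finite for all i. Let 𝔐_e write an arbitrary number i in unary, using # once per stroke, and then write an arbitrary number n. It next runs a deterministic procedure that halts iff n ∈ V_{e,i}, erases its tape, and stops in φ. Its runs of weight i correspond bijectively to the elements of V_{e,i}. This proves part 1.

For part 2, let 𝔐 write i in the same way and then simulate the i-th Turing machine on empty input, step by step. It accepts if that machine halts. There is at most one run of each weight, so EL[**O**_𝔐] admits finite characterisations. By Theorem 4.4, the size of any characterisation of B_i bounds the running time of the i-th Turing machine, if it halts. A computable bound on this size would decide the halting problem. ∎
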